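# On the tightness of Cramér-Rao bounds for synchronization of rotations on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cramér-Rao bound (CRB) for estimating $N$ rotations in $\mathrm{SO}(n)$ from Gaussian measurements of relative rotations on an arbitrary connected graph. Let $\varepsilon$ be $n$ times the larger of two numbers: the largest noise variance, and the largest effective resistance between a node and the anchors. We show that if $\varepsilon$ is below an absolute constant, then at every configuration the least covariance of an entrywise unbiased estimator (the Barankin bound) is within a factor $1+O(\varepsilon)$ of the CRB. The constants do not depend on $N$, on $n$ or on the graph. For $n\ge3$ this order is optimal, provided the largest resistance is at least twice the largest noise variance. The estimator is unbiased everywhere, but it is tuned to the configuration at which its covariance is evaluated. If the data are available as coherent quantum states, a single collective measurement attains the CRB at all configurations, with the same relative precision, and is minimax to that precision. We do not obtain a single estimator with this property from classical data.

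**Keywords:** Cramér-Rao bounds, Barankin bound, synchronization of rotations, curvature terms, effective resistance, graph Laplacian, square-root measurement.

## I. INTRODUCTION

Synchronization of rotations is the problem of estimating $\mathbf R=(R_1,\dots,R_N)\in\mathrm{SO}(n)^N$, $n\ge2$, from noisy relative rotations. For each edge $e=\{i,j\}$ of a connected graph with edge set $\mathcal E$, we observe

$$H_{ij}=R_iR_j^\top+\sigma_eN_{ij},\qquad H_{ji}=H_{ij}^\top. \tag{1}$$

The entries of the $N_{ij}$ are independent standard normal variables. The rotations at a nonempty set $A$ of anchors are known, so the parameter space $\bar{\mathcal P}$ is a submanifold of $\mathrm{SO}(n)^N$.

Let $\mathcal L$ be the graph Laplacian with weights $\sigma_e^{-2}$, and let $\mathcal L_A$ be $\mathcal L$ with the anchored rows and columns set to zero. Boumal [1] shows, for $n=3$, that the intrinsic CRB of Smith [2] for this model is $\mathcal L_A^\dagger$ in each tangent direction, plus curvature terms. The entry $r_i=(\mathcal L_A^\dagger)_{ii}$ is the effective resistance from $i$ to $A$ when edge $e$ has resistance $\sigma_e^2$.

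These bounds are stated for large signal-to-noise ratio (SNR). It is not clear what "large" means on a large network. The criterion in [2] asks that the total error over all nodes be small, which becomes more demanding as $N$ grows. It is argued in [1] that on product spaces the criterion should not involve $N$, and the first curvature term computed there has relative size of order $\max_ir_i$. But a small first correction says nothing about the later ones, nor about distant configurations that could be mistaken for the true one. We therefore ask whether smallness of

$$\varepsilon=n\cdot\max\Big\{\max_e\sigma_e^2,\ \max_ir_i\Big\} \tag{2}$$

is enough to make the CRB tight.

The best lower bound on the covariance of unbiased estimators at a given parameter is the Barankin bound [3]. It accounts for all orders and all distant configurations. The SNR at which it departs from the CRB is a standard definition of the threshold of an estimation problem [4].

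We prove that, for $\varepsilon$ below an absolute constant, the Barankin bound is at most $1+200\varepsilon$ times the CRB on every graph (Theorem 4). Conversely, let $n\ge3$. At a node with $r_i\ge2\max_e\sigma_e^2$, curvature forces a relative excess of order $\min\{1,nr_i\}$ (Theorem 1).

For translations, least squares attains the CRB, and its error is described by effective resistances [5]. For rotations, Boumal et al. [6] give numerical evidence that the CRB can be attained. Gao and Zhang [7], [8] prove this on Erdős-Rényi graphs whose mean degree grows faster than $\log N$. Guarantees on general graphs, such as those of [9], rely on a spectral gap.

Abbe et al. [10] construct unbiased estimators of bounded variance on grids of dimension at least three, using the unpredictable paths of [11]; see also [12]. Their estimators need no tuning, but they depend on the grid geometry and do not give the Cramér-Rao constant. The closest result we know under a bare resistance hypothesis concerns percolation: Easo, Severo and Tassion [13] show that bounded effective resistance implies a nontrivial phase transition. They count cutsets, whereas our method is analytic.

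Two restrictions should be kept in mind. Firstly, we call an estimator unbiased if its matrix entries are unbiased. This differs from the logarithmic notion in [1], [2]. It gives the same leading term, and it makes the CRB hold at every SNR.

Secondly, as always with the Barankin bound, the optimal estimator depends on the configuration at which the covariance is evaluated. We remove this dependence when the data can be measured collectively as quantum states (Theorem 7). For classical data we do not remove it.

Section II gives the lower bounds. Section III constructs the estimator from a crude variance bound, which is the main difficulty and is proved in Section IV. Section V treats collective measurements, and Section VI gives examples. Throughout, $d=n(n-1)/2$, matrix norms and inner products are the Frobenius ones, and $\mathrm{skew}(M)=(M-M^\top)/2$.

## II. LOWER BOUNDS

An estimator $\hat{\mathbf R}$ with values in $(\mathbb R^{n\times n})^N$ is *unbiased* if $\mathbb E_{\mathbf R}\hat R_i=R_i$ for all $i$ and all $\mathbf R\in\bar{\mathcal P}$. Its covariance at $\mathbf R^\circ\in\bar{\mathcal P}$ is the $N\times N$ matrix

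$$C_{ij}=\frac1d\,\mathbb E_{\mathbf R^\circ}\big\langle R_i^{\circ\top}\hat R_i-I,\ R_j^{\circ\top}\hat R_j-I\big\rangle .$$

Replacing both errors by their skew-symmetric parts defines the tangential covariance $C^{\rm tan}\preceq C$. This is the analogue of the covariance in [1], averaged over the $d$ tangent directions.

The substitution $H_{ij}\mapsto R_i^{\circ\top}H_{ij}R_j^\circ$ preserves the form of (1). We may therefore take $R_i^\circ=I$ for all $i$, and we write $\mathbb E$ for the expectation at that configuration. We merge the anchors into one node $o$ with $R_o=I$. Parallel edges are kept and loops are discarded.

**Theorem 1** (CRB, with curvature)**.** *Every unbiased estimator with finite covariance obeys $C^{\rm tan}\succeq\mathcal L_A^\dagger$. If $n\ge3$ and $r_i\ge2\max_e\sigma_e^2$, then*

$$C^{\rm tan}_{ii}\ \ge\ r_i\left(1+\frac1{16}\cdot\frac{(n-2)r_i}{16+(n-2)r_i}\right). \tag{3}$$

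*Proof:* Orient the edges, and write $\nabla\phi=\phi_j-\phi_k$ on the edge $(j,k)$. For a matrix-valued edge function $Y$, put $\xi(Y)=\sum_e\sigma_e^{-2}\langle H_e-I,Y_e\rangle$. The likelihood ratio of $\mathbf R$ to the identity configuration is $\exp\big(\xi(Y)-\frac12\mathbb E\,\xi(Y)^2\big)$, with $Y_{jk}=R_jR_k^\top-I$. It is smooth in $\mathbf R$ as an element of $L^2$, so we may differentiate the unbiasedness identity.

Let $\mu\in\mathbb R^N$, let $\phi=\mathcal L_A^\dagger\mu$, and let $\Omega$ be skew-symmetric with unit norm. Differentiating along $R_j=\exp(t\phi_j\Omega)$ gives

$$\mathbb E\Big\{\Big\langle\sum_j\mu_j\hat R_j,\Omega\Big\rangle\,\xi(\nabla\phi\,\Omega)\Big\}=\mu^\top\mathcal L_A^\dagger\mu=\mathbb E\,\xi(\nabla\phi\,\Omega)^2 .$$

Apply Cauchy-Schwarz and sum over an orthonormal basis of $\Omega$'s. This proves the first claim.

For (3) we use second-order scores, as in [14]. Let $\phi_j=(\mathcal L_A^\dagger)_{ji}/r_i\in[0,1]$ and $\chi=\phi^2$. Take the mixed derivative at zero along $R_j=\exp(s\phi_j\Omega+t\chi_j\Omega')$, and antisymmetrize in $\Omega,\Omega'$. The symmetric terms cancel. For orthogonal $\Omega,\Omega'$ we find that $\hat R_i$ is orthogonal in $L^2$ to

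$$T(\Omega,\Omega')=\xi(\nabla\phi\,\Omega)\,\xi(\nabla\chi\,\Omega')-\xi(\nabla\phi\,\Omega')\,\xi(\nabla\chi\,\Omega)+\xi(J\,[\Omega,\Omega']),$$

where $J_{jk}=\phi_j\phi_k(\phi_j-\phi_k)$.

Let $E_{ab}=(e_ae_b^\top-e_be_a^\top)/\sqrt2$, so that $[E_{1m},E_{m2}]=E_{12}/\sqrt2$ for $m\ge3$. Put

$$T=\frac{\sqrt2}{n-2}\sum_{m\ge3}T(E_{1m},E_{m2}).$$

Its linear part is $\xi(JE_{12})$. Since $\sum_e\sigma_e^{-2}(\nabla\phi)^2=1/r_i$ and $|\nabla\chi|\le2|\nabla\phi|$,

$$\mathbb ET^2\le\frac1{r_i}+\frac{16}{(n-2)r_i^2}.$$

Let $F=\langle\hat R_i,E_{12}\rangle$ and $S=r_i\,\xi(\nabla\phi\,E_{12})$. The first part of the proof gives $\mathbb EF^2=r_i+\mathbb E(F-S)^2$.

The edge function $f=r_i\sigma_e^{-2}\nabla\phi$ is the unit current from $i$ to $o$. Hence $|f|\le1$, and so $|\nabla\phi|\le1/2$. Since $3J=\nabla(\phi^3)-(\nabla\phi)^3$,

$$\mathbb E\{(S-F)T\}=\sum_ef_eJ_e=\frac13\Big(1-\sum_ef_e(\nabla\phi)^3\Big)\ge\frac14 .$$

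Cauchy-Schwarz now bounds $\mathbb EF^2$ below by the right-hand side of (3). The same argument applies to every $E_{ab}$. ∎

## III. ATTAINING THE BOUND

Let $S\subset\mathcal E$, and let $\mu$ be a real vector indexed by the nodes. Consider the matrix-valued polynomials $F$ in $(H_e)_{e\in S}$ that satisfy $\mathbb E_{\mathbf R}F=\sum_x\mu_xR_x$ for all $\mathbf R$. Define

$$Q_S(\mu)=\inf_F\frac1n\mathbb E\|F\|^2,\qquad K_S(v)=Q_S(\delta_v).$$

Then $\sqrt{Q_S}$ is subadditive, $Q_S$ decreases as $S$ grows, and $K_S(v)\le1+Q_S(\delta_v-\delta_o)$. If $S$ connects $v$ to $o$, multiplying the measurements along a simple path shows that $K_S(v)<\infty$.

Put $\rho_e=n\sigma_e^2$. For a function $f$ on oriented edges, let $\operatorname{div}f=\sum_{e=(u,v)}f_e(\delta_u-\delta_v)$.

**Lemma 2.** *Let $f$ be supported on an ordered list of distinct edges of $S$. For each listed edge $e$, choose an endpoint $v_e$ and a set $S_e\subset S$ that connects $v_e$ to $o$. Assume that $S_e$ contains neither $e$ nor any later edge of the list. Then*

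$$Q_S(\operatorname{div}f)\le\sum_ef_e^2\,\rho_e\,K_{S_e}(v_e).$$

*Proof:* Orient $e=(u,v_e)$. Let $F_e$ be unbiased for $R_{v_e}$ and use only $S_e$. By independence, $(H_e-I)F_e$ is unbiased for $R_u-R_{v_e}$, and its second moment is $\rho_e\mathbb E\|F_e\|^2$.

If $e'$ comes after $e$, the centered matrix $H_{e'}-I$ is independent of $H_e$, $F_e$ and $F_{e'}$. So the terms of $\sum_ef_e(H_e-I)F_e$ are orthogonal. ∎

The estimators $F_e$ may share data freely, and each may be built with its own ordering of the edges. Section IV uses this freedom to prove the following.

**Proposition 3.** *If $\varepsilon\le2^{-29}$, then $K_{\mathcal E}(i)\le8$ for every node $i$.*

This crude bound is enough to reach the Cramér-Rao constant.

**Theorem 4** (tightness of the CRB)**.** *Assume $\varepsilon\le2^{-31}$. For every $\mathbf R^\circ\in\bar{\mathcal P}$ there is an estimator, polynomial in the data and unbiased on all of $\bar{\mathcal P}$, whose covariance at $\mathbf R^\circ$ obeys*

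$$\mathcal L_A^\dagger\ \preceq\ C^{\rm tan}\ \preceq\ C\ \preceq\ (1+200\varepsilon)\,\mathcal L_A^\dagger .$$

*Proof:* Using auxiliary Gaussian variables, split $H$ into four independent data sets $H^{(1)},\dots,H^{(4)}$. Each follows (1) with variances $4\sigma_e^2$, and their average is $H$. Orient the edges, and let $v(e)$ be the head of $e$. Let $f^i$ be the unit current from $i$ to $o$, so that $\sum_e\sigma_e^2f^i_ef^j_e=(\mathcal L_A^\dagger)_{ij}$.

By Proposition 3, $H^{(1)}$ yields unbiased estimators $P_v$ of $R_v$ with $\mathbb E\|P_v\|^2\le9n$. Then

$$F_i=I+\sum_ef_e^i\,(H^{(2)}_e-I)P_{v(e)}$$

is unbiased for $R_i$, and $\mathbb E\|F_i-I\|^2\le36n\varepsilon$.

Every orthogonal matrix $X$ satisfies $X-I=\mathrm{skew}(X)-\frac12(X-I)^\top(X-I)$. Hence

$$\tilde R_i=I+\sum_ef_e^i\Big(\mathrm{skew}(H_e^{(3)})-\tfrac12(H_e^{(3)}-I)^\top(H_e^{(4)}-I)\Big)F_{v(e)}$$

is also unbiased for $R_i$. Write it as $I+\sum_ef_e^i\big(\mathrm{skew}(H_e^{(3)})+\zeta_e\big)$, with

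$$\zeta_e=\mathrm{skew}(H^{(3)}_e)(F_{v(e)}-I)-\tfrac12(H_e^{(3)}-I)^\top(H_e^{(4)}-I)F_{v(e)} .$$

The $\zeta_e$ are orthogonal to one another and to all affine functions of the four data sets. Since $n^2\le4d$,

$$\mathbb E\|\zeta_e\|^2\le144\,d\sigma_e^2\varepsilon+4n^3\sigma_e^4(1+36\varepsilon)\le200\,d\sigma_e^2\varepsilon .$$

Let $\hat R_i=\mathbb E\{\tilde R_i\mid H\}$. By sufficiency, this is an unbiased polynomial estimator. Its linear term is $\sum_ef^i_e\,\mathrm{skew}(H_e)$, which contributes exactly $\mathcal L_A^\dagger$ to $C$. The remainder is orthogonal to the linear term. Conditional expectation is a contraction, so the remainder contributes at most $200\varepsilon\mathcal L_A^\dagger$. The lower bounds are those of Theorem 1. ∎

The anchor-free problem, posed on the quotient by a global rotation, is covered as well. Choose any node $a$, represent each equivalence class by its member with $R_a=R_a^\circ$, and compute $\varepsilon$ with $A=\{a\}$. The horizontal part of the error is obtained by applying $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^\top$, and $\Pi\mathcal L_A^\dagger\Pi=\mathcal L^\dagger$. Theorem 4 therefore gives

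$$\mathcal L^\dagger\preceq\Pi C\Pi\preceq(1+200\varepsilon)\mathcal L^\dagger .$$

## IV. A VARIANCE BOUND FREE OF THE NETWORK SIZE

We now prove Proposition 3. The idea is to apply Lemma 2 with the edges ordered by the level sets of a potential. This calls for estimators at the boundary of a superlevel set, built only from the edges inside it. These are constructed in the same way, with new potentials.

Superlevel sets can have large resistances, so the hypothesis is not inherited by the recursion. Instead, we bound the cost of the recursion by a functional of a Brownian path. We then show that this functional is bounded on average over the level.

### A. Height functions

Put $g=2^{-27}$ and $B=2^{21}$, so that $Bg=1/64$ and $\varepsilon\le g/4$. Fix a node $i\ne o$. Let $\Gamma$ be the metric graph in which edge $e$ is a segment of length $\rho_e$, with one extra segment of length $g/2$ attached at $i$. Call the free end of that segment $i^*$. Every point of $\Gamma$ has resistance at most $g$ to $o$, and every point off the extra segment has resistance at most $g/2$.

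Let $W$ be Brownian motion on $\Gamma$, killed at $o$; see [15] for background. For an open set $D$, let $G_D$ be the Green function of $D\setminus\{o\}$. We normalize it so that $G_D(x,x)$ is the resistance from $x$ to $\{o\}\cup D^c$. Thus $0\le G_D\le g$, and $G_D$ increases with $D$.

Let $\nu$ be the measure on excursions from $o$. It is the limit of $t^{-1}\sum_x\mathbb P_x$ as $t\to0$, where the sum runs over the points at distance $t$ from $o$. It has the strong Markov property at positive stopping times. We write $\nu[Y;\mathcal A]$ for the integral of $Y$ over the event $\mathcal A$.

For a piecewise linear function $h$, let $\Delta h(x)$ be the sum of its outward slopes at $x$. A *height function* is a continuous, piecewise linear $h:\Gamma\to[0,1]$ with $h(i^*)=0$ and $\Delta h\ge0$ off $o$. Such a function is convex along each edge. By the maximum principle, every component of $\{h>0\}$ contains $o$. If $h$ is a height function, so is $h_\ell=(h-\ell)_+$ for $\ell\ge0$.

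Let $S_h$ be the set of edges of $\mathcal E$ on whose closure $h>0$. A *front point* of $h$ is a point $y$, interior to a segment, such that $h$ vanishes on one side of $y$ and has nonzero slope on the other. We write $|h'(y)|$ for the size of that slope.

Let $v(y)$ be the endpoint of the segment on the positive side. By convexity, $h>0$ on $(y,v(y)]$. Hence $S_h$ connects $v(y)$ to $o$, and

$$K_h(y):=K_{S_h}(v(y))<\infty .$$

Write $G_h=G_{\{h>0\}}$ and $\tau_\ell=\inf\{t:h(W_t)\le\ell\}$. For $k\in\mathbb Z$ and $\eta=2^k$, define on $\{\tau_{\eta/4}<\infty\}$

$$\gamma_k^h=\frac4\eta\int_0^{\eta/4}\ \max_{\tau_{4\eta+\theta}\le t\le\tau_\eta}\ \ \min_{t\le t'\le\tau_{\eta/4+\theta}}G_h(W_t,W_{t'})\ d\theta. \tag{4}$$

This quantity is determined by the path up to $\tau_{\eta/4}$. It lies in $[0,g]$ and vanishes for $k\ge0$. It measures the resistance that the path meets when it first descends through heights of order $\eta$. Finally, put

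$$Z^h_{\ge k}=\prod_{l\ge k}(1+B\gamma_l^h),\qquad Z^h=\prod_{l\in\mathbb Z}(1+B\gamma^h_l).$$

### B. Averaging over the level

**Lemma 5.** *Let $\phi$ be a height function, and let $T_\ell=\inf\{t:\phi(W_t)\le\ell\}$. Let $J\subset[0,\infty)$ be a dyadic interval of length $2^m$, and let $T>0$ be a stopping time. On the event that $T$ occurs before killing,*

$$\nu\Big[\int_J\mathbf 1\{T\le T_\ell<\infty\}\prod_{k\le m}\big(1+B\gamma_k^{\phi_\ell}\big)\,d\ell\ \Big|\ \mathcal F_T\Big]\le2|J| .$$

*Proof:* Write $G_\ell=G_{\{\phi>\ell\}}$. For $\ell\in J$ and $\eta=2^k\le|J|$, let $a$ be the largest multiple of $\eta/8$ not exceeding $\ell$. Put

$$b=a+\tfrac58\eta,\qquad q=\ell+\tfrac34\eta,\qquad\text{so that } b\le q\le a+\eta .$$

Choosing $t'=T_b$ in (4) shows that $\gamma_k^{\phi_\ell}\le\beta_k(\ell)$ on $\{T_\ell<\infty\}$, where

$$\beta_k(\ell)=\mathbf 1\{T_b<\infty\}\max_{T_{a+5\eta}\le t\le T_{a+\eta}}G_a(W_t,W_{T_b})\ \le\ g .$$

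This majorant depends on $\ell$ only through $a$, and it is $\mathcal F_{T_b}$-measurable.

*One scale.* Integrating the heat kernel over time gives a factorization $G_a(x,z)=\int p_w(x)p_w(z)\,dw$ with $p_w\ge0$. Here $w$ is a pair consisting of a time and a point. Let $u_w(x)=\mathbb E_x\{p_w(W_{T_b});T_b<\infty\}$. By the Markov property and symmetry,

$$G_a(x,z)=\int u_w(x)p_w(z)\,dw\quad\text{if }\phi(z)\le b,\qquad\int u_w(x)^2dw=(G_a-G_b)(x,x).$$

Up to time $T_b$, the process $u_w(W_t)$ is a nonnegative martingale, equal to zero after killing. Let $u_w^*$ be its supremum over $[T_{a+5\eta},T_q]$. Then $\beta_k\le\int u_w^*\,p_w(W_{T_b})\,dw$.

Conditioning at time $T_q$ replaces $p_w(W_{T_b})$ by $u_w(W_{T_q})$. On $\{T\le T_{a+5\eta}\}$, Cauchy-Schwarz and Doob's $L^2$ inequality then give

$$\nu[\beta_k(\ell)\mid\mathcal F_T]\le2\,\nu\big[(G_{q-\eta}-G_{q-\eta/8})(W_{T_q},W_{T_q});\,T_q<\infty\ \big|\ \mathcal F_T\big]. \tag{5}$$

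We also used $a\ge q-\eta$ and $b\le q-\eta/8$.

*All scales.* Integrate (5) over $\ell$, and change the variable to $q$. For all $k$, the variable $q$ stays in one interval of length $2|J|$. For fixed $q$, the point $W_{T_q}$ does not depend on $k$, so the sum over $k$ telescopes to at most $3g$. The total is at most $12g|J|$.

Now consider the pairs $(\ell,k)$ with $T_{a+5\eta}<T\le T_a$. They satisfy $a\le\min_{t\le T}\phi(W_t)\le a+5\eta$. For each $k$ this confines $\ell$ to a set of length at most $41\eta/8$, so these pairs contribute at most $11g|J|$. Altogether,

$$\nu\Big[\int_J\sum_{k\le m}\mathbf 1\{T\le T_a\}\,\beta_k(\ell)\,d\ell\ \Big|\ \mathcal F_T\Big]\le23g|J| . \tag{6}$$

*The product.* We argue as in Khas'minskii's lemma [16]. Replace $\gamma_k$ by $\beta_k$, and keep only the factors with $k\ge k_0$. We prove the resulting statement by induction on $m$, for all $J$ and $T$ at once. It is trivial for $m<k_0$. Otherwise, expanding according to the largest index gives

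$$\prod_{k\le m}(1+B\beta_k)\le1+B(1+Bg)^2\sum_{k\le m}\beta_k\prod_{l\le k-3}(1+B\beta_l).$$

For each $k$, split $J$ into the dyadic intervals $[a,a+\eta/8)$, on which $\beta_k$ is constant. On such an interval, $T\le T_\ell$ implies both $T\le T_a$ and $T\vee T_b\le T_\ell$. Apply the induction hypothesis there with the stopping time $T\vee T_b$, and then use (6). The result is at most

$$\big(1+46Bg(1+Bg)^2\big)|J|\le2|J| .$$

Let $k_0\to-\infty$ to conclude. ∎

### C. The recursion

**Lemma 6.** *For every height function $h$ and every front point $y$ of $h$,*

$$|h'(y)|\,K_h(y)\le2\,\nu[Z^h;\,W_{\tau_0}=y]. \tag{7}$$

*Proof:* Let $\Lambda$ be the least constant that can replace $2$ in (7) for all $h$ and $y$. We show that $\Lambda$ is finite and that $\Lambda\le1+\Lambda/2$. Fix $h$ and $y$, and let $D=\{h>0\}$.

*Step 1: a unit flow.* On $D\setminus\{o\}$, the ratio $\kappa=\Delta h/h$ is nonnegative and vanishes at all but finitely many points. Let $\tilde{\mathbb P}$ be the law of $W$ killed on leaving $D$ and also by the potential $\kappa$. Its Green function $\tilde G$ is symmetric, and $\tilde G\le G_h$. Under $\tilde{\mathbb P}$, the process $h(W)$ is a supermartingale. Put

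$$M(x)=\tilde{\mathbb P}_x(W\text{ reaches }y)/|h'(y)| .$$

Then $\Delta M=\kappa M$ on $D\setminus\{o\}$. The function $M$ vanishes at $o$ and at all boundary points of $D$ other than $y$.

The Wronskian $j=Mh'-hM'$ is therefore divergence free on $D\setminus\{o\}$. It equals $1$ on $(y,v(y)]$, directed away from $y$, and it vanishes on the other partial segments of $D$. Thus $j$ is a unit flow from $v(y)$ to $o$ on the edges of $S_h$.

The flux into $o$ is $h(o)\Delta M(o)=1$. Since $h(o)\le1$,

$$\nu(W_{\tau_0}=y)\ge|h'(y)|\,\Delta M(o)\ge|h'(y)| . \tag{8}$$

As $Z^h\ge1$ and $K_h(y)$ takes finitely many values, $\Lambda$ is finite.

*Step 2: ordering the edges.* For $\delta=2^k$ and $\lambda=2^m$, let the cell $\mathcal C_{k,m}$ be the set of points on edges of $S_h$ where

$$2\delta<h\le4\delta,\qquad\lambda/2<M\le\lambda .$$

For $s\in\{0,1\}$, define

$$\phi=\phi^{k,m,s}=\big(h-s\delta\min\{M/\lambda,3\}\big)_+\ \text{ on }D,\qquad\phi=0\ \text{ off }D .$$

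This is a height function. Indeed, where $\phi>0$ it is the maximum of $h-3s\delta$ and $h-s\delta M/\lambda$. The first has $\Delta\ge0$. So does the second wherever it is positive, because it solves $\Delta u=\kappa u$.

On $\mathcal C_{k,m}$ we have $\delta<\phi\le4\delta$, and

$$|j|\le\lambda|h'|+4\delta|M'|\le9\lambda\max_s|(\phi^{k,m,s})'| .$$

Almost every point $x$ of an edge that carries flow lies in a cell. Assign to $x$ the indices $(k,m)$ of that cell and a maximizing $s$, and let $\phi$ be the corresponding function. For almost every such $x$, it is a front point of $\phi_{\phi(x)}$. Write $K(x)=K_{\phi_{\phi(x)}}(x)$.

On each edge $e$ that carries flow, choose such a point $x_e$ with $\rho_eK(x_e)\le\int_eK(x)\,dx$. Let $S_e\subset S_h$ be the edge set of the height function $\phi_{\phi(x_e)}$, and let $v_e=v(x_e)$.

Divide these edges into seven classes, according to the indices of $x_e$.

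- The edges with $s=0$ form one class, ordered by decreasing $h(x_e)$.
- The edges with $s=1$ form six classes, according to $k\bmod2$ and $m\bmod3$. Each is ordered by decreasing $k$, then by increasing $m$, then by decreasing $\phi(x_e)$.

Let $e'$ be equal to $e$ or later than $e$ in the same class, and let $\phi$ be the function attached to $x_e$. We claim that $\phi(x_{e'})\le\phi(x_e)$. This is clear if $s=0$, or if both points lie in the same cell. If $k'\le k-2$, then $\phi(x_{e'})\le h(x_{e'})\le\delta$. If $k'=k$ and $m'\ge m+3$, then $M(x_{e'})>4\lambda$, so $\phi(x_{e'})\le4\delta-3\delta=\delta$. In both cases the claim follows from $\phi(x_e)>\delta$.

Consequently $e'\notin S_e$, and Lemma 2 applies to each class. Subadditivity of $\sqrt{Q_{S_h}}$ gives $K_h(y)\le1+7\int j^2K\,dx$. Now change variables from $x$ to $\ell=\phi(x)$:

$$K_h(y)\le1+567\sum_{k,m,s}\lambda^2\int_\delta^{4\delta}\ \sum_{x\in\mathcal C_{k,m},\ \phi(x)=\ell}|\phi'(x)|\,K_{\phi_\ell}(x)\ d\ell . \tag{9}$$

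*Step 3: bounding one cell.* Let $T>0$ be the hitting time of the closure of $\mathcal C_{k,m}$, and let $T_\ell$ be as in Lemma 5. By the definition of $\Lambda$, the inner sum in (9) is at most

$$\Lambda\,\nu[Z^{\phi_\ell};\,T\le T_\ell<\infty].$$

On this event $T\le\tau_\delta$, since $\phi\le h$ and $\ell\ge\delta$.

We compare the large scales of $Z^{\phi_\ell}$ with those of $Z^h$. We have $h-7\delta\le\phi_\ell\le h$ and $G_{\phi_\ell}\le G_h$. Let $\eta=2^l$ with $l\ge k+4$, and suppose $\theta+7\delta\le\eta/4$. The integrand of (4) for $\phi_\ell$ at $\theta$ is then at most the integrand for $h$ at $\theta+7\delta$. Indeed, the maximum is over a smaller interval and the minimum is over a larger one. The remaining values of $\theta$ have measure at most $7\delta$. Hence

$$\gamma_l^{\phi_\ell}\le\gamma_l^h+28g\,2^{k-l}\qquad(l\ge k+4).$$

Bounding the three scales $k+1,k+2,k+3$ by $g$, we get

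$$Z^{\phi_\ell}\le e^{6.5Bg}\,Z^h_{\ge k+4}\prod_{l\le k}(1+B\gamma_l^{\phi_\ell}).$$

The factor $Z^h_{\ge k+4}$ is determined at time $\tau_{4\delta}\le T$. Apply Lemma 5 on the three dyadic intervals of length $\delta$ that cover $[\delta,4\delta)$. Since $6e^{6.5Bg}<7$, inequality (9) becomes

$$K_h(y)\le1+7938\,\Lambda\sum_{k,m}\lambda^2\delta\ \nu[Z^h_{\ge k+4};\ T\le\tau_\delta,\ T<\infty]. \tag{10}$$

*Step 4: continuing the path to $y$.* Let $x=W_T$, so that $M(x)\ge\lambda/2$. Define

$$U=\{z\in D\setminus\{o\}:\ \tilde G(x,z)\le\tfrac12M(x)h(z)\},$$

and let $T_U$ be its hitting time.

For $z\in D$ close enough to $y$, we have $\tilde G(z,w)=h(z)M(w)$ for all $w$ not between $y$ and $z$. In particular, $U$ avoids a neighborhood of $y$. For such $z$, symmetry of the Green functions with and without killing on $U$ gives

$$\tilde{\mathbb E}_xM(W_{T_U})=\frac{\tilde{\mathbb E}_x\tilde G(W_{T_U},z)}{h(z)}=\frac{\tilde{\mathbb E}_z\tilde G(W_{T_U},x)}{h(z)}\le\frac{M(x)}2\cdot\frac{\tilde{\mathbb E}_zh(W_{T_U})}{h(z)}\le\frac{M(x)}2 .$$

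So the path from $x$ reaches $y$ inside $D$, without meeting $U$, with probability at least $\frac12|h'(y)|M(x)\ge\frac14\lambda|h'(y)|$. Removing the killing by $\kappa$ can only increase this probability.

Along such a path, $G_h(x,W_{t'})\ge\frac14\lambda h(W_{t'})$. Taking $t=T$ in (4) shows that $\gamma_k^h\ge\lambda\delta/16$. By the strong Markov property,

$$|h'(y)|\,\lambda^2\delta\ \nu[Z^h_{\ge k+4};\,T\le\tau_\delta,\,T<\infty]\le4\lambda\delta\ \nu[Z^h_{\ge k+4};\ W_{\tau_0}=y,\ \lambda\delta\le16\gamma^h_k].$$

The dyadic numbers $\lambda\delta\le16\gamma_k^h$ sum to at most $32\gamma_k^h$. Moreover, by telescoping,

$$B\sum_k\gamma^h_kZ^h_{\ge k+4}\le B\sum_k\gamma_k^hZ^h_{\ge k+1}\le Z^h .$$

Insert these bounds in (10), and use (8) and $128\cdot7938<B/2$. We obtain

$$|h'(y)|K_h(y)\le(1+\Lambda/2)\,\nu[Z^h;W_{\tau_0}=y].$$

Hence $\Lambda\le1+\Lambda/2$, that is, $\Lambda\le2$. ∎

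*Proof of Proposition 3:* Let $r^*=G_\Gamma(i^*,i^*)\le g$, and consider the height function $\phi=1-G_\Gamma(i^*,\cdot)/r^*$. It is at least $1/2$ off the extra segment, and it has slope $1/r^*$ on that segment.

For $0<\ell<1/2$, the function $\phi_\ell$ has a single front point $y$, with $K_{\phi_\ell}(y)=K_{\mathcal E}(i)$. Also $\nu(T_{1/2}<\infty)=2/r^*$. Integrate (7) over $\ell$, and apply Lemma 5 with $J=[0,1/2)$ and $T=T_{1/2}$:

$$\frac{K_{\mathcal E}(i)}{2r^*}\le2\int_0^{1/2}\nu[Z^{\phi_\ell};T_\ell<\infty]\,d\ell\le\frac4{r^*}.$$

Thus $K_{\mathcal E}(i)\le8$. ∎

## V. COLLECTIVE MEASUREMENTS

The estimator of Theorem 4 is tuned to $\mathbf R^\circ$. We now give a setting in which the same bound is reached by one procedure at all configurations.

Let $\psi_{\mathbf R}$ be the square root of the density of the data (1). It is a unit vector of the Hilbert space $\mathcal H$ of square-integrable functions of $H$. In quantum optics it is a product of coherent states, and homodyne detection of this state produces exactly the data (1).

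A general measurement is a positive operator-valued measure $\mathsf M$ on $\mathcal H$. Its outcome has law $\langle\psi_{\mathbf R},\mathsf M(\cdot)\psi_{\mathbf R}\rangle$. We use the square-root measurement [17]. The comparison in the proof below is an instance of the ordering of quantum Fisher metrics [18].

**Theorem 7** (minimax risk with collective measurements)**.** *Assume $\varepsilon\le2^{-33}$. There is one measurement, with outcome $\hat{\mathbf R}\in\bar{\mathcal P}$, such that for all $\mathbf R\in\bar{\mathcal P}$ and all nodes $i$,*

$$\mathbb E_{\mathbf R}\|\hat R_i-R_i\|^2\le(1+800\varepsilon)\,d\,r_i .$$

*Conversely, every measurement with outcome in $\bar{\mathcal P}$ has $\sup_{\mathbf R}\mathbb E_{\mathbf R}\|\hat R_i-R_i\|^2\ge(1-\varepsilon/2)\,d\,r_i$.*

*Proof:* Equip the group $\bar{\mathcal P}$ with its Haar probability measure. The kernel

$$\Theta(\mathbf R,\mathbf R')=\langle\psi_{\mathbf R},\psi_{\mathbf R'}\rangle=\exp\Big(-\sum_{e=\{i,j\}}\frac{\|R_iR_j^\top-R_i'R_j'^\top\|^2}{8\sigma_e^2}\Big)$$

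is invariant under left translations. Let $(e_p)$ be a real orthonormal eigenbasis of the associated operator, with eigenvalues $a_p\ge0$. Then $\psi_{\mathbf R}=\sum_{a_p>0}\sqrt{a_p}\,e_p(\mathbf R)\,u_p$ for some orthonormal family $(u_p)$ in $\mathcal H$.

The measurement maps $u_p$ to $e_p$, and then measures position in $L^2(\bar{\mathcal P})$. Its outcome has density $\big(\sum_p\sqrt{a_p}\,e_p(\hat{\mathbf R})e_p(\mathbf R)\big)^2$. This density is left-invariant, so the risk does not depend on $\mathbf R$.

Let $f(\mathbf R)$ be an entry of $R_i$, and put $f_{pq}=\int fe_pe_q$. Averaged over $\mathbf R$, the mean squared error for $f$ is

$$\sum_{p,q}(\sqrt{a_p}-\sqrt{a_q})^2f_{pq}^2 . \tag{11}$$

Now let $F$ be an unbiased estimator of $f$ in the classical model with all $\sigma_e$ doubled, and let $v(\mathbf R^\circ)$ be its variance at $\mathbf R^\circ$. Put $X^\circ_{jk}=R_j^\circ R_k^{\circ\top}$ and

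$$\Phi=\big(F(2H-X^\circ)-f(\mathbf R^\circ)\big)\,\psi_{\mathbf R^\circ}.$$

The product $\psi_{\mathbf R}\psi_{\mathbf R^\circ}$ is $\Theta(\mathbf R,\mathbf R^\circ)$ times a Gaussian density. Under that density, $2H-X^\circ$ follows the doubled model at $\mathbf R$. Therefore

$$\|\Phi\|^2=v(\mathbf R^\circ),\qquad\langle\Phi,\psi_{\mathbf R}\rangle=\big(f(\mathbf R)-f(\mathbf R^\circ)\big)\,\Theta(\mathbf R,\mathbf R^\circ).$$

Take the coefficient of $e_p(\mathbf R)$ in the second identity, apply Bessel's inequality, and integrate over $\mathbf R^\circ$. We find that $f_{pq}=0$ whenever $a_p=0<a_q$, and that

$$\int v\ \ge\ \sum_{a_p,a_q>0}\frac{(a_p-a_q)^2}{a_p}f_{pq}^2\ \ge\ 4\sum_{p,q}(\sqrt{a_p}-\sqrt{a_q})^2f_{pq}^2 .$$

The last step symmetrizes in $p,q$ and uses $(a+b)(\sqrt a+\sqrt b)^2\ge8ab$.

The estimator $F$ may be chosen separately for each $\mathbf R^\circ$. By Theorem 4 for the doubled model, the variances of the $n^2$ entries of $R_i$ can be made to sum to at most $4(1+800\varepsilon)dr_i$. With (11), this proves the upper bound.

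For the converse we use a van Trees argument. Let $i\notin A$ and $U=R_i^\top\hat R_i$, and average over Haar-distributed $\mathbf R$. The average risk is $\mathsf r=2n(1-c)$, where $c$ is the mean of $\frac1n\operatorname{trace}U$.

Let $\phi$ and $\Omega$ be as in the proof of (3). The motion $R_j\mapsto R_j\exp(t\phi_j\Omega)$ preserves Haar measure, and along it $\|\dot\psi\|^2=1/(4r_i)$. For any real bounded function $w$ of the outcome, the derivative of its mean is at most $2\|\dot\psi\|(\mathbb Ew^2)^{1/2}$ in absolute value.

The Haar average of $\langle U,\Omega\rangle$ is constant along the motion. Differentiate it, and sum over an orthonormal basis of $\Omega$'s, using $\sum\Omega^2=-\frac{n-1}2I$. This yields

$$d\,|c|\le\sqrt{d\,\mathsf r/r_i},$$

because $\|\mathrm{skew}(U)\|\le\|U-I\|$. If $\mathsf r\le dr_i$, then $c\ge1-\varepsilon/4$, and so $\mathsf r\ge dr_ic^2\ge(1-\varepsilon/2)dr_i$. ∎

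## VI. EXAMPLES

Suppose that $n\ge3$ and that some node has $r_i\ge2\max_e\sigma_e^2$, so that $\varepsilon=n\max_ir_i$. Theorems 1 and 4 then match. For small $\varepsilon$, the largest relative gap between the Barankin bound and the CRB, over all nodes, lies between two absolute multiples of $\varepsilon$. Along any sequence of such networks, the gap tends to zero if and only if $n\max_ir_i$ does.

*a) Planar grids:* On an $L\times L$ grid with one anchor and equal variances $\sigma^2$, the largest resistance is of order $\sigma^2\log L$ [19]. For $n\ge3$ and large $L$, the CRB is thus asymptotically tight exactly when $n\sigma^2\log L\to0$. At fixed noise, it is accurate on grids whose side is exponentially large in $1/(n\sigma^2)$.

*b) Networks of bounded resistance:* On grids of dimension three or more, and on expanders, the largest resistance is $O(\sigma^2)$. The relative gap is then $O(n\sigma^2)$ once $n\sigma^2$ is small, whatever the number of nodes. The same holds for any family of graphs with bounded resistance diameter. No assumption on degrees, expansion or symmetry is needed.

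## VII. CONCLUSIONS

For synchronization of rotations with Gaussian noise, and for entrywise unbiased estimators, "large SNR" can be given a precise meaning. It is enough that the noise variances and the effective resistances to the anchors be small compared with $1/n$. All corrections to the CRB, local and global, are then together of the same relative order as the first curvature term, and the number of nodes plays no role.

The numerical constants have not been optimized, and we make no claim of computational efficiency. Our proof requires each measurement to be accurate, so it does not cover dense graphs with very noisy edges. The main question left open is whether, for $n\ge3$ and under the same hypothesis, one estimator based on the classical data attains the CRB at all configurations.

## REFERENCES

[1] N. Boumal, "On intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds," *IEEE Trans. Signal Process.*, vol. 61, no. 7, 2013.

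[2] S. T. Smith, "Covariance, subspace, and intrinsic Cramér-Rao bounds," *IEEE Trans. Signal Process.*, vol. 53, no. 5, pp. 1610–1630, 2005.

[3] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, pp. 477–501, 1949.

[4] R. J. McAulay and L. P. Seidman, "A useful form of the Barankin lower bound and its application to PPM threshold analysis," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[5] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," arXiv:0904.2863.

[6] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel, "Cramér-Rao bounds for synchronization of rotations," *Information and Inference*, vol. 3, 2014.

[7] C. Gao and A. Y. Zhang, "Exact minimax estimation for phase synchronization," arXiv:2010.04345.

[8] C. Gao and A. Y. Zhang, "Optimal orthogonal group synchronization and rotation group synchronization," arXiv:2109.13491.

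[9] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," arXiv:2307.02941.

[10] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, pp. 227–256, 2018.

[11] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

[12] C. Garban and T. Spencer, "Continuous symmetry breaking along the Nishimori line," arXiv:2109.01617.

[13] P. Easo, F. Severo, and V. Tassion, "Counting minimal cutsets and $p_c<1$," preprint, 2024.

[14] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[15] T. Lupu, "From loop clusters and random interlacements to the free field," *Ann. Probab.*, vol. 44, 2016.

[16] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, 1959.

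[17] P. Hausladen and W. K. Wootters, "A 'pretty good' measurement for distinguishing quantum states," *J. Modern Optics*, vol. 41, 1994.

[18] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.*, vol. 244, 1996.

[19] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
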